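\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}

\title[The least number of scalar controls]{The least number of scalar controls for the stochastic Maxwell equation in strongly convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sun, Wang and Yu control the three-dimensional stochastic Maxwell equation by a tangential boundary field and two vector fields in the diffusion terms, eight scalar functions in all. We determine the least number of scalar controls that reach every finite-energy target in a smooth bounded convex domain of positive curvature. If the time exceeds eight diameters, this number is seven. Six controls are necessary in the diffusion terms, whereas on the boundary one is enough, acting along a suitable time-dependent tangent field. Whether this field can be fixed in time depends on the domain. If there are only countably many periodic billiard orbits, as is generically the case, a generic fixed field works in any time exceeding twenty-two diameters. If the domain has constant width, for instance if it is a ball, no continuous fixed field works in any time. We also give an explicit fixed field for rectangular boxes. The results on the boundary control apply to the deterministic Maxwell equations as well.
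\end{abstract}

\maketitle

\section{Introduction}

An electromagnetic wave has two polarizations, and a current on the wall of a cavity has two components. The classical exact controllability theorems for the Maxwell equations use both components, whether they rest on multipliers \cite{La} or on the geometric control condition \cite{Na,Ph}. The problem of a current confined to one direction goes back to Russell \cite{Ru}. He considered fields in a cylinder that do not depend on the axial variable. The system then splits into a Dirichlet and a Neumann wave equation in the plane, and the simultaneous control of such a pair was developed by Lions \cite[Chapter V]{Li}. We know of no exact controllability theorem with one scalar boundary control for general three-dimensional fields. For the Navier--Stokes equations, boundary control along a prescribed direction was recently studied in \cite{NS}.

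For stochastic equations with random targets, controls are needed in the diffusion terms too; see \cite{Pe} for ordinary differential equations and \cite{LZ,LLWY,LW} for hyperbolic ones. Sun, Wang and Yu \cite{SWY} treated the stochastic Maxwell equation with three vector controls, and called this number minimal because none of the three can be removed. We ask how far their result can be improved when the controls are counted component by component.

Let $G\subset\R^3$ be a bounded convex domain with boundary $\Gamma$, outer unit normal $\nu$ and diameter $d_G$. We call $G$ \emph{strongly convex} if $\Gamma$ is $C^\infty$ and its second fundamental form is positive definite. Put $Q=G\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The symbol $L^2_{\mathbb F}$ refers to square integrable adapted processes. The system of \cite{SWY} is
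\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\mathrm d\mathbf E-\curl\mathbf H\dd t=f\dd W(t)&\text{in }Q,\\
\mathrm d\mathbf H+\curl\mathbf E\dd t=g\dd W(t)&\text{in }Q,\\
\dv\mathbf E=\dv\mathbf H=0&\text{in }Q,\\
\mathbf E\times\nu=u&\text{on }\Sigma,\\
(\mathbf E,\mathbf H)(0)=X_0&\text{in }G.
\end{array}\right.
\end{equation}
We say that it has $l$ scalar boundary controls and $m$ scalar diffusion controls if
\begin{equation}\label{prof}
u=\sum_{i=1}^l\psi_ib_i,\qquad (f,g)=F\varphi .
\end{equation}
The \emph{profiles} $b_i\in L^\infty(\Sigma)^3$, tangent to $\Gamma$, and $F\in L^\infty(Q;\R^{6\times m})$ are deterministic and independent of the data. The controls are $\psi_i\in L^2_{\mathbb F}(0,T;L^2(\Gamma))$ and $\varphi\in L^2_{\mathbb F}(0,T;L^2(G)^m)$. When $l=1$ we write $u=\psi b$.

With $l=1$, the dual problem is to recover a field from the single function $b\cdot y$ on $\Sigma$, where $y$ is the magnetic field. At every reflection one polarization is missed, so several reflections have to be combined. The harder case is that of waves gliding along $\Gamma$. The boundary trace of one polarization can then be much larger than its energy, and a small amount of it might cancel the observation of the other. We show that a gliding wave with direction $\theta$ can escape observation only where
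\[
(b\cdot\nu\times\theta)\,(b\cdot S\theta)=0,
\]
where $S$ is the shape operator of $\Gamma$.

Our results, all for finite-energy data, are the following.
\begin{itemize}
\item In every strongly convex domain, and for $T>8d_G$, system \eqref{sys} is exactly controllable with $m=6$, $l=1$ and a suitable smooth profile $b(x,t)$. It is never exactly controllable with $m\le5$ or $l=0$. For these times the least number of scalar controls is therefore seven.
\item In a generic strongly convex domain, and for $T>22d_G$, a generic smooth profile $b(x)$ suffices. In a box with longest side $L$, and for $T>7L$, a profile that is constant on each face suffices.
\item In a strongly convex domain of constant width, no continuous profile $b(x)$ suffices, whatever the time. In any strongly convex domain, a single continuous profile $b(x,t)$ requires $T\ge2d_G$.
\end{itemize}

Section 2 states the controllability theorem and the dual estimate. Section 3 collects the identities we use, and Section 4 proves the estimate in strongly convex domains. Section 5 derives controllability and proves the lower bounds. Section 6 treats the box, which is the domain used for the numerical scheme of \cite{SWY}.

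\section{Problem formulation}

Set
\[
J_1=\{v\in L^2(G)^3:\dv v=0\},\qquad J_2=\{v\in J_1:v\cdot\nu=0\text{ on }\Gamma\},\qquad \cH=J_1\times J_2 .
\]
Let $\|\cdot\|$ be the norm of $L^2(G)$, and let $\Pi=(\Pi_1,\Pi_2)$ be the orthogonal projection of $L^2(G)^6$ onto $\cH$. Define
\[
A(z,y)=(\curl y,-\curl z),\qquad
D(A)=\{(z,y)\in\cH:\curl z,\curl y\in L^2,\ z\times\nu=0\text{ on }\Gamma\}.
\]
This operator is skew-adjoint. Since $G$ is convex, it is injective and $D(A)\subset H^1(G)^6$ continuously, so $A^{-1}$ is compact. If $\Gamma$ is smooth, then $D(A^k)\subset H^k(G)^6$ for all $k$. See \cite{ABDG} for these facts.

For $V_0\in\cH$ we always write
\[
V(t)=e^{tA}V_0=(z(t),y(t)).
\]
Let $\tilde y$ be the magnetic (that is, second) part of $A^{-1}V$. Its trace belongs to $C(\R;L^2(\Gamma)^3)$, and the trace of $y$ is defined as the time derivative of that of $\tilde y$. By the compactness of the trace map $H^1(Q)\to L^2(\Sigma)$,
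\begin{equation}\label{cpt}
V_0\mapsto\tilde y|_\Sigma\ \text{ is compact from $\cH$ to $L^2(\Sigma)^3$.}
\end{equation}

As in \cite{La,SWY}, solutions of \eqref{sys} are understood by transposition. Define $B:L^2(\Gamma)^3\to D(A)'$ by $\langle Bu,(z,y)\rangle=\int_\Gamma u\cdot y\dd\Gamma$.

\begin{definition}
The solution of \eqref{sys} is the $D(A)'$-valued process
\begin{equation}\label{mild}
X(t)=e^{tA}X_0+\int_0^te^{(t-s)A}Bu(s)\dd s+\int_0^te^{(t-s)A}\Pi(f,g)(s)\dd W(s).
\end{equation}
System \eqref{sys}--\eqref{prof} is exactly controllable at time $T$ if, for all $X_0\in\cH$ and $X_T\in L^2_{\mathcal F_T}(\Omega;\cH)$, there are controls such that $X(T)=X_T$.
\end{definition}

\begin{theorem}\label{main}
Let $l=1$, $m=6$ and $F=I$. System \eqref{sys}--\eqref{prof} is exactly controllable at time $T$ in each of the following cases.
\begin{itemize}
\item[(i)] $G$ is strongly convex, $T>8d_G$, and $b$ is a suitable smooth tangent field on $\Gamma\times[0,T]$.
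\item[(ii)] $G$ is strongly convex and has at most countably many periodic billiard orbits, $T>22d_G$, and $b=b(x)$ belongs to a certain residual set of $C^\infty$ tangent fields on $\Gamma$.
\item[(iii)] $G=\prod_{j=1}^3(0,L_j)$, $T>7\max_jL_j$, and $b=e_{j+1}$ on the face $\{x_j=0\}$, $b=e_{j+2}$ on the face $\{x_j=L_j\}$. Here $(e_j)$ is the standard basis, with indices taken modulo $3$.
\end{itemize}
In each case one can take $(f,g)$ with values in $\cH$, and $u$ deterministic with $\int_0^Tu\dd t=0$. If $X_T$ is deterministic, one can take $f=g=0$.
\end{theorem}

\begin{remark}
The hypothesis on $G$ in {\rm(ii)} is generic. By \cite{PS}, for a residual set of smooth embeddings of $\Gamma$ there are only finitely many periodic orbits with any given number of reflections. Theorem \ref{neg} shows that this hypothesis cannot simply be dropped, and that neither $l$ nor $m$ can be lowered.
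\end{remark}

\begin{remark}
In \cite[Theorem 2.6]{SWY} the domain is $C^1$ and star-shaped, $|x|\le M$ in $G$, and $T>18(2M^2+1)$. Our domains are convex. Since $22d_G\le44M<18(2M^2+1)$, all the times allowed there are allowed here. The data in \cite[Definition 2.5]{SWY} are taken in $D(A)$, while the observability estimate of that paper is in the norm of $\cH$. Theorem \ref{main} covers both classes of data. Our lower bounds concern data in $\cH$.
\end{remark}

\begin{remark}
For a smooth solution of \eqref{sys} with $(f,g)$ in $\cH$, one has $X=(\mathbf E,\Pi_2\mathbf H)$. The remainder $\mathbf H-\Pi_2\mathbf H$ is the gradient of a harmonic function with Neumann data $-\dv_\Gamma\int_0^tu\dd s$. The condition $\int_0^Tu\dd t=0$ ensures that no such field is left at time $T$.
\end{remark}

Theorem \ref{main} follows by duality from the next estimate.

\begin{theorem}\label{obs}
In each case of Theorem \ref{main} there is $C>0$ such that
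\begin{equation}\label{obsineq}
\|V_0\|^2\le C\int_\Sigma\big|b\cdot(y(x,t)-c(x))\big|^2\dd\Gamma\dd t
\qquad\text{for all }V_0\in D(A),\ c\in L^2(\Gamma)^3 .
\end{equation}
\end{theorem}

\section{A pointwise identity}

Each Cartesian component of $y$ is annihilated by $\Box=\partial_t^2-\Delta$. We use the classical Rellich identity in the following form.

\begin{lemma}
Let $q(x)$ be a smooth vector field and $w(x,t)$ a smooth real function. Put $\cM w=q\cdot\nabla w+\frac12(\dv q)w$. Then
\begin{equation}\label{rel}
\begin{aligned}
\sum_{j,k}\partial_jq_k\,\partial_jw\,\partial_kw
={}&\Box w\,\cM w-\partial_t(w_t\cM w)-\tfrac12w\nabla w\cdot\nabla\dv q\\
&+\dv\Big[\cM w\,\nabla w+\tfrac12q\,(w_t^2-|\nabla w|^2)\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Add the two equalities
\begin{align*}
w_{tt}\cM w&=\partial_t(w_t\cM w)-\tfrac12\dv(qw_t^2),\\
-\Delta w\,\cM w&=-\dv(\cM w\nabla w)+\tfrac12\dv(q|\nabla w|^2)
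+\sum_{j,k}\partial_jq_k\,\partial_jw\,\partial_kw+\tfrac12w\nabla w\cdot\nabla\dv q.\qedhere
\end{align*}
\end{proof}

For the rest of this section $G$ is strongly convex. Write the points of a collar of $\Gamma$ as $x-r\nu(x)$, with $x\in\Gamma$ and $0\le r<r_0$. Extend $\nu$ and $b$ to the collar independently of $r$. Then extend $r$, $\nu$ and $b$ smoothly to $\overline G$. Put
\[
S=\nabla\nu,\qquad\kappa=\dv\nu,\qquad N=\nu\otimes\nu,\qquad\sigma=I-2N .
\]
In the collar $\partial_\nu=-\partial_r$, and $S$ is symmetric, vanishes on $\nu$ and is positive definite on $\nu^\perp$.

Let $V$ be a smooth solution. On $\Sigma$ we have $y\cdot\nu=0$ and $\curl y\times\nu=z_t\times\nu=0$. For a tangent vector $e$ this gives $0=e\cdot\partial_\nu y-\nu\cdot\partial_ey=e\cdot\partial_\nu y+y\cdot Se$. Hence
\begin{equation}\label{bc}
Ny=0,\qquad (I-N)\partial_ry=Sy\qquad\text{on }\Sigma .
\end{equation}

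Let $D_r=-i\partial_r$, and let $\Delta_r$ be the Laplacian of the level surface of $r$. In the collar,
\begin{equation}\label{box}
\Box=D_r^2+\kappa\partial_r-R,\qquad R=\Delta_r-\partial_t^2 .
\end{equation}
If $(\eta,\zeta,\tau)$ is dual to $(r,x,t)$, the principal symbol of $R$ is $\tau^2-|\zeta|_r^2$. Denote Hermitian $L^2$ products by $(\cdot,\cdot)$. For smooth $\Phi$ supported in the collar and compactly in time, and for smooth $v$, Green's formula reads
\begin{equation}\label{green}
(\Box\Phi,v)_{r>s}-(\Phi,\Box v)_{r>s}=(\partial_r\Phi,v)_{r=s}-(\Phi,\partial_rv)_{r=s}.
\end{equation}

A \emph{tangential operator} is a classical pseudodifferential operator in $(x,t)$ that depends smoothly on $r$ and whose kernel has compact support in time.

\section{Proof of the observability estimate}

In this section $G$ is strongly convex and $b$ is smooth, except in Lemma \ref{fixed}.

A \emph{ray} is a unit speed billiard trajectory issued from a point of $G$. Its chords are transversal to $\Gamma$ and have length at most $d_G$. At a reflection its direction $\theta$ becomes $\sigma\theta$. A \emph{polarization} of the ray is a real unit vector $p\perp\theta$ that is constant along chords and becomes $\sigma p$ at each reflection. A reflection at $(x,t)$ is \emph{observed} if $b(x,t)\cdot p\neq0$; this number is the same before and after the reflection. We introduce three conditions at time $T$.
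\begin{itemize}
\item[(R)] There is $\delta\in(0,T)$ such that every polarized ray issued at a time in $(0,\delta)$ has an observed reflection before time $T$.
\item[(G)] There is no unit speed geodesic $\gamma$ of $\Gamma$, defined on an open subinterval of $(0,T)$, along which $(b\cdot\nu\times\dot\gamma)(b\cdot S\dot\gamma)$ vanishes identically.
\item[(C)] If $V_{0,n}\rightharpoonup0$ in $\cH$ and $b\cdot y_n\to0$ in $L^2_{\rm loc}(\Sigma)$, then $V_{0,n}\to0$ in $\cH$.
\end{itemize}

\begin{theorem}\label{RGC}
Conditions {\rm(R)} and {\rm(G)} imply {\rm(C)}.
\end{theorem}

We begin with a reduction. Given a sequence as in (C), mollify $A^{-1}V_n$ in time at a scale $\varepsilon_n$. For fixed $n$, as the scale tends to zero, the mollified solution converges in $D(A)$. By Friedrichs' commutator lemma, the product of $b$ with the time derivative of its magnetic part converges to $b\cdot y_n$ in $L^2_{\rm loc}(\Sigma)$. Choose $\varepsilon_n$ small enough and rename the magnetic parts $y_n$. These are smooth, they satisfy $\Box y_n=0$, $\dv y_n=0$ and \eqref{bc}, and
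\begin{equation}\label{seq}
y_n\rightharpoonup0\text{ in }H^1(Q),\qquad
y_n\to0\text{ in }L^2(Q)\text{ and }L^2(\Sigma),\qquad
\partial_t(b\cdot y_n)\to0\text{ in }L^2_{\rm loc}(\Sigma).
\end{equation}
The energy $\|\partial_ty_n\|^2+\|\curl y_n\|^2$ is constant in time and equals $\|V_{0,n}\|^2+o(1)$. It therefore suffices to show that every sequence of this kind has a subsequence tending to zero in $H^1(G\times\cJ')$ for some interval $\cJ'$. The next two lemmas do this. We drop the index $n$, pass to subsequences freely, and put $\cJ=(0,\delta)$.

The first lemma uses microlocal defect measures \cite{Ge,Ta}. The derivation of their reflection law follows the method of \cite{GL,Mi,BL}.

\begin{lemma}\label{int}
Under {\rm(R)}, $y\to0$ in $H^1_{\rm loc}(G\times\cJ)$.
\end{lemma}

\begin{proof}
Off the characteristic set $\{\tau^2=|\xi|^2\}$, $y\to0$ microlocally in $H^1$. On that set there is a nonnegative Hermitian $3\times3$ matrix measure $\mu$ such that
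\[
(Py,y)\to\int_{S^*Q}\tr(\tau^{-2}a\dd\mu)
\]
for each matrix pseudodifferential operator $P$ of order two, with principal symbol $a$ and kernel compactly supported in $Q\times Q$. Put $\theta=-\xi/\tau$. Since each component of $y$ solves the wave equation, $\mu$ is invariant under $\mathcal X=\partial_t+\theta\cdot\nabla_x$. Since $\dv y=0$, we have $\mu\theta=0$.

In the hyperbolic region $|\zeta|_r<|\tau|$ put $\lambda=(\tau^2-|\zeta|_r^2)^{1/2}$, and let $\mathcal Y\subset S^*\Sigma$ be this region at $r=0$. Above a point of $\mathcal Y$ lie two characteristic covectors, $\eta=\pm\lambda$. One ends a chord and the other begins the next. By invariance, $\mu=\mathrm dt\otimes\mu^\pm$ along these two families of chords, where $\mu^\pm$ are nonnegative matrix measures on $\mathcal Y$. We claim that
\begin{equation}\label{refl}
\mu^+=\sigma\mu^-\sigma,\qquad\mu^\pm b=0 .
\end{equation}

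\emph{Step 1. Bounds on the slices $r=s$.} Let $P_j$ be tangential of order $j$ and vanish for $r$ near $r_0$, and put $\Phi=(P_0D_r+P_1)y$. By \eqref{green},
\begin{equation}\label{g2}
-i\big([\Box,P_0D_r+P_1]y,y\big)_{r>s}=(D_r\Phi,y)_{r=s}+(\Phi,D_ry)_{r=s}.
\end{equation}
After $D_r^2y$ is eliminated by \eqref{box}, the commutator applied to $y$ has the form $C_1D_ry+C_2y$, with $C_j$ tangential of order $j$. So the left side is bounded. Locally in time and uniformly in $s$, the traces of $y$ and $D_ry$ on $r=s$ are bounded in $H^{1/2}$ and $H^{-1/2}$ respectively. The second bound holds because $D_r^2y$ is bounded in $L^2_r(H^{-1})$.

Take $P_1=0$ and $P_0=\Psi^*\Psi$, where $\Psi$ is scalar, of order zero, and microsupported in the hyperbolic region. The right side of \eqref{g2} is then $(R\Psi y,\Psi y)_{r=s}+(\Psi D_ry,\Psi D_ry)_{r=s}+O(1)$. G\aa rding's inequality gives, uniformly in $n$ and $s$,
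\begin{equation}\label{slice}
\|\Psi y\|_{H^1(r=s)}+\|\Psi D_ry\|_{L^2(r=s)}\le C .
\end{equation}

\emph{Step 2. Proof of \eqref{refl}.} Let $P_0$ have matrix symbol $\beta$ and be microsupported in the hyperbolic region. Let $\Lambda$ be scalar of order one, with principal symbol $\lambda$ near that microsupport. Put $Y^\pm=(D_r\pm\Lambda)y$, and use \eqref{g2} with $P_1=\pm P_0\Lambda$ and $s=0$. By \eqref{box}, \eqref{slice} and the convergence $y\to0$ in $L^2(\Sigma)$,
\[
(D_r\Phi,y)_\Sigma=(P_0\Lambda y,\Lambda y)_\Sigma\pm(P_0D_ry,\Lambda y)_\Sigma+o(1).
\]
Thus the right side of \eqref{g2} is $(P_0Y^\pm,Y^\pm)_\Sigma+o(1)$.

On the left side, the layer $r<\varepsilon$ contributes $O(\varepsilon)$ by \eqref{slice}. Outside this layer the limit is computed by $\mu$. Indeed, tangential operators are pseudodifferential microlocally away from $(\zeta,\tau)=0$ \cite[Theorem 18.1.35]{Ho}, and that set is not characteristic. The Hamilton field of $\Box$ is $-2\tau\mathcal X$, so the left side tends to
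\[
\int\tr\big(\mathcal X[2\beta(\eta\pm\lambda)/\tau]\dd\mu\big).
\]
The expression in square brackets vanishes where $\eta=\mp\lambda$. Where $\eta=\pm\lambda$ it equals $-4\beta\,\mathcal Xr$, because $\mathcal Xr=-\eta/\tau$. Integration along the chords yields
\begin{equation}\label{flux}
\lim(P_0Y^\pm,Y^\pm)_\Sigma=4\int_{\mathcal Y}\frac{\lambda}{|\tau|}\tr(\beta\dd\mu^\pm).
\end{equation}

By \eqref{bc}, in $L^2(\Sigma)$,
\[
Y^++\sigma Y^-=-2iSy+2[N,\Lambda]y\to0,\qquad b\cdot Y^\pm=\pm\Lambda(b\cdot y)+o(1).
\]
Since $\partial_t$ is elliptic on $\mathcal Y$, \eqref{seq} shows that $b\cdot Y^\pm\to0$ microlocally there. Now \eqref{flux} gives \eqref{refl}.

\emph{Step 3. Conclusion.} Let $\mu^{\rm in}$ and $\mu^{\rm out}$ be the measures on $\mathcal Y$ that belong to the ends and to the beginnings of chords. Transport along a chord carries $\mu^{\rm out}$ to $\mu^{\rm in}$, and $\mu^{\rm out}=\sigma\mu^{\rm in}\sigma$.

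Consider a point of $\mathcal Y$ that is the first reflection of a ray issued during $\cJ$ in a direction $\theta$. Let $(x_j,t_j)$ be the successive reflections of this ray, and put $\sigma_j=\sigma(x_j)$. By \eqref{refl}, at almost every such point the density of $\mu^{\rm in}$ with respect to its trace annihilates the vectors
\[
\theta\qquad\text{and}\qquad\sigma_1\cdots\sigma_{j-1}b(x_j,t_j)\quad(t_j<T).
\]
A unit vector orthogonal to all of them would be a polarization with no observed reflection before $T$. By (R), they span $\R^3$. Hence $\mu^{\rm in}$ vanishes on the set of these points, and $\mu=0$ over $G\times\cJ$.
\end{proof}

It remains to exclude concentration of the energy on the boundary.

\begin{lemma}\label{glide}
Assume {\rm(G)} and $y\to0$ in $H^1_{\rm loc}(G\times\cJ)$. Then $y\to0$ in $H^1(G\times\cJ')$ for every $\cJ'\Subset\cJ$.
\end{lemma}

\begin{proof}
All bounds and limits below are local in $t\in\cJ$. By hypothesis, the integral of a quadratic form in the first derivatives of $y$ tends to zero if its coefficients vanish on $\Gamma$. Fix $\chi(r)$ supported in the collar and equal to $1$ near $r=0$. Terms containing a derivative of $\chi$ also tend to zero. In Steps 1 and 2 we multiply \eqref{rel} by a nonnegative $\rho\in C_0^\infty(\cJ)$ and integrate over $Q$.

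\emph{Step 1. The normal derivative.} Take $q=-r\nu$ and $w=y_j$, the $j$th Cartesian component, and sum over $j$. Then $\cM w\to0$ in $L^2$. On $\Gamma$ we have $q=0$, $\nabla q=N$ and $\dv q=1$. By \eqref{bc}, the boundary term is $-\frac12\int_\Sigma\rho\,Sy\cdot y$, which tends to zero. Therefore
\begin{equation}\label{normal}
\partial_\nu y\to0\quad\text{in }L^2(G\times\cJ').
\end{equation}

\emph{Step 2. The observed component.} Take $q=\nu$ and $w=a\cdot y$, for a smooth field $a(x,t)$. Then $\Box w$ is bounded in $L^2$, and $\cM w\to0$ in $L^2$ by \eqref{normal}. We obtain
\begin{equation}\label{rel2}
2\int_Q\rho\chi\,S\nabla w\cdot\nabla w+\int_\Sigma\rho|\nabla_\Gamma w|^2
=\int_\Sigma\rho\big(w_t^2+|\partial_\nu w|^2+\kappa w\partial_\nu w\big)+o(1).
\end{equation}
For $a=\nu$ the trace of $w$ is zero, so \eqref{rel2} bounds $\partial_\nu(\nu\cdot y)$ on the boundary. Together with \eqref{bc}, this shows that
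\begin{equation}\label{hid}
\partial_ry\text{ is bounded in }L^2(\Gamma\times\cJ').
\end{equation}

From now on $w=b\cdot y$. On the boundary, $w$, $w_t$ and $\partial_\nu w=-b\cdot Sy$ tend to zero in $L^2$. So both terms on the left of \eqref{rel2} tend to zero. Strong convexity and \eqref{normal} give $\nabla w\to0$ in $L^2$. Integrating $\rho w\Box w$ by parts gives $\int_Q\rho(w_t^2-|\nabla w|^2)\to0$. Thus
\begin{equation}\label{wzero}
w\to0\quad\text{in }H^1(G\times\cJ')\text{ and in }H^1(\Gamma\times\cJ').
\end{equation}

\emph{Step 3. A measure on the boundary.} There is a nonnegative Hermitian matrix measure $\mu_\Gamma$ on the set $\{\tau^2+|\zeta|^2=1\}\subset T^*(\Gamma\times\cJ)$ such that
\[
(\chi Py,y)\to\int\tr(a|_{r=0}\dd\mu_\Gamma)
\]
for each tangential matrix operator $P$ of order two with principal symbol $a$. To construct it, apply the sharp G\aa rding inequality on each slice and integrate in $r$. Operators of order one contribute $O(\|y\|_{H^1(Q)}\|y\|_{L^2(Q)})=o(1)$, and the dependence of $P$ on $r$ contributes $o(1)$ by hypothesis.

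Let $P_0$ be tangential of order zero. Write $Ry=-\partial_r^2y+\kappa\partial_ry$ and integrate by parts in $r$. By \eqref{seq}, \eqref{normal} and \eqref{hid}, $(\chi P_0Ry,y)\to0$. Hence $\mu_\Gamma$ is carried by $|\zeta|=|\tau|$, where $\theta=-\zeta/\tau$ is a unit tangent vector. From $\dv y=0$, \eqref{normal} and \eqref{wzero} we also get
\begin{equation}\label{pol}
\mu_\Gamma\theta=0,\qquad\mu_\Gamma b=0 .
\end{equation}

\emph{Step 4. The normal polarization.} Let $P_1$ be a scalar tangential operator of order one, independent of $r$. Apply \eqref{green} with $s=0$, $\Phi=\chi P_1w$ and $v=\nu\cdot y$. Since $v=0$ on $\Sigma$, \eqref{hid} and \eqref{wzero} give
\[
(\Box\Phi,v)=(\Phi,\Box v)-(\Phi,\partial_rv)_\Sigma\to0 .
\]
The term $([\Box,\chi P_1]w,v)$ is bounded by a constant times the product of the $H^1$ norms of $w$ and $v$, so it tends to zero. Hence $(\chi P_1\Box w,v)\to0$. Now
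\[
\Box w=2\Big(b_t\cdot y_t-\sum_j\partial_jb\cdot\partial_jy\Big)+(\Box b)\cdot y .
\]
Since $\partial_rb=0$, this involves only tangential derivatives of $y$ in the collar. Its principal symbol at $r=0$ is $2i\tau\dot b^{\top}$, where $\dot b=b_t+(\theta\cdot\nabla)b$. As $P_1$ is arbitrary,
\[
\dot b^{\top}\mu_\Gamma\nu=0 .
\]

Where $b\cdot\nu\times\theta\ne0$, the vectors $b$ and $\theta$ span the tangent plane, and \eqref{pol} gives $\mu_\Gamma=N\tr\mu_\Gamma$. Differentiation of $b\cdot\nu=0$ gives $\dot b\cdot\nu=-b\cdot S\theta$. We conclude that
\begin{equation}\label{supp}
(b\cdot\nu\times\theta)(b\cdot S\theta)=0\quad\text{on the support of }\tr\mu_\Gamma .
\end{equation}

\emph{Step 5. Propagation.} Let $P_1$ be as in Step 4, with principal symbol $a$, and put
\[
\tilde P=NP_1N+(I-N)P_1(I-N).
\]
This operator commutes with $N$ and $\partial_r$, and its principal symbol is $aI$. By \eqref{green} and \eqref{bc},
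\[
([\Box,\chi\tilde P]y,y)=(\tilde PSy,y)_\Sigma-(\tilde Py,Sy)_\Sigma=([\tilde P,S]y,y)_\Sigma\to0,
\]
because $[\tilde P,S]$ has order zero. On the left, only the commutator with $R$ contributes to the limit. Thus $\int\{\tau^2-|\zeta|^2,a\}\dd\tr\mu_\Gamma=0$ for all $a$, where the braces denote the Poisson bracket. This means that $\tr\mu_\Gamma$ is invariant under unit speed motion along the geodesics of $\Gamma$. Its support is a union of such trajectories, so it is empty by \eqref{supp} and (G).

Hence the tangential and time derivatives of $y$ tend to zero in $L^2$. With \eqref{normal}, this proves the lemma and completes the proof of Theorem \ref{RGC}.
\end{proof}

Next we show that (R) and (G) hold generically. Let $\Theta$ be $\Gamma$ or $\Gamma\times\R$, and let $\mathcal B(\Theta)$ be the Fr\'echet space of smooth fields on $\Theta$ with values tangent to $\Gamma$.

\begin{lemma}\label{gen}
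Let $\mathcal P$ be a manifold of dimension less than $k$. For $1\le j\le k$, let $o_j:\mathcal P\to\Theta$ and $v_j:\mathcal P\to\R^3$ be smooth. Suppose that, everywhere on $\mathcal P$, the points $o_j$ are distinct and $v_j$ is not a multiple of the normal at $o_j$. Then, for $b$ in a residual subset of $\mathcal B(\Theta)$, the $k$ functions $b(o_j)\cdot v_j$ have no common zero.
\end{lemma}

\begin{proof}
Given a point of $\mathcal P$, choose fields $b_1,\dots,b_k$ such that $b_i(o_j)\cdot v_j=\delta_{ij}$ at that point. This matrix is invertible on a compact neighborhood $K$. The set of $b$ for which there is a common zero in $K$ is closed. For any $b$, the field $b+\sum s_ib_i$ lies in this set exactly when $s$ lies in the image of $K$ under a certain smooth map into $\R^k$. That image has measure zero, so the set is nowhere dense. Countably many such $K$ cover $\mathcal P$.
\end{proof}

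\begin{lemma}\label{gen2}
{\rm(a)} For $b$ in a residual subset of $\mathcal B(\Gamma\times\R)$, conditions {\rm(R)} and {\rm(G)} hold at every time $T>7d_G$. Moreover, for each $x\in\Gamma$ the vectors $b(x,jd_G)$, $1\le j\le4$, span the tangent plane.

{\rm(b)} Suppose that $G$ has at most countably many periodic orbits. For $b$ in a residual subset of $\mathcal B(\Gamma)$, conditions {\rm(R)} and {\rm(G)} hold at every time $T>22d_G$.
\end{lemma}

\begin{proof}
The unit speed geodesics $\R\to\Gamma$ form a manifold of dimension three. Fix four rational times in an interval shorter than the injectivity radius of $\Gamma$. Apply Lemma \ref{gen} at these times, once with the vectors $\nu\times\dot\gamma$ and once with $S\dot\gamma$. Intersecting over all choices of times, we find that for generic $b$ neither factor in (G) vanishes on an interval. By continuity, neither does their product. This proves (G) in both cases. The spanning property in (a) follows from Lemma \ref{gen} applied to the three-dimensional manifold of unit tangent vectors $(x,v)$, with $o_j=(x,jd_G)$ and $v_j=v$.

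For (R), note that at a reflection $p\cdot\theta=0$ and $\nu\cdot\theta\neq0$, so $p$ is not normal. Also, the successive reflections depend smoothly on the first.

In case (a), a polarized ray is determined by the point, time, direction and polarization at its first reflection. These are six parameters. Its first seven reflections are distinct points of $\Gamma\times\R$ and occur within time $7d_G$. By Lemma \ref{gen}, for generic $b$ one of them is always observed.

In case (b) the time plays no role, and there are five parameters. For each choice of six indices in $\{1,\dots,22\}$, apply Lemma \ref{gen} on the open set where the six corresponding reflection points are distinct. This handles every ray with at least six distinct points among its first $22$ reflections. For any other ray, the $21$ chords joining these reflections take at most $5\cdot4=20$ oriented values. Two of them coincide, and since the billiard map is bijective the orbit is periodic. There are countably many such rays. For each of them apply Lemma \ref{gen} to the circle of polarizations and the first two reflection points.
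\end{proof}

To pass from (C) to \eqref{obsineq} we use compactness and uniqueness, as in \cite{BLR}.

\begin{lemma}\label{uniq}
If $V_0\in\cH$ and $y_t=0$ on $\Gamma\times\cJ'$, where $\cJ'$ is an open interval longer than $d_G$, then $V_0=0$.
\end{lemma}

\begin{proof}
After mollifying in time we may assume that $V$ is smooth. On $\Gamma\times\cJ'$ we have $y_{tt}=0$, $z_{tt}\times\nu=0$ and $z_{tt}\cdot\nu=\nu\cdot\curl y_t=0$. So the extension of $V_{tt}$ by zero is a divergence-free solution of the Maxwell equations in $\R^3\times\cJ'$. Its components solve the wave equation and are supported in $\overline G$. By the strong Huygens principle, they vanish in $\overline G$ once a time greater than $d_G$ has elapsed. Hence $A^2V=0$, and $V_0=0$.
\end{proof}

\begin{lemma}\label{sep}
Let $\mathcal V$ be a finite-dimensional space of tangent vector distributions on an open set $O\subset\Theta$, in which every nonzero element has infinite support. Then any $b\in\mathcal B(\Theta)$ can be smoothly modified on a compact subset of $O$ so that $h\mapsto b\cdot h$ is injective on $\mathcal V$.
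\end{lemma}

\begin{proof}
Put $\mathcal V_0=\mathcal V$. If $0\neq h\in\mathcal V_{j-1}$, choose a point $o_j$ in its support, different from the points already chosen. Choose $v_j\in\R^3$ such that the germ of $v_j\cdot h$ at $o_j$ is not zero. Let $\mathcal V_j$ be the proper subspace of $\mathcal V_{j-1}$ on which that germ vanishes. After finitely many steps we reach $\{0\}$. It suffices to make $b$ equal to $(I-N)v_j$ near each $o_j$.
\end{proof}

For a time-independent profile we need one more condition.
\begin{itemize}
\item[(U)] If $(z_0,y_0)$ is an eigenvector of $A^2$ and $b\cdot y_0=0$ on $\Gamma$, then $y_0=0$.
\end{itemize}
The operator $A^2$ acts separately on the two fields. So if the eigenvalue is $-\alpha^2$, the solution with datum $(0,y_0)$ has magnetic part $\cos(\alpha t)y_0$.

\begin{lemma}\label{fixed}
Let $G$ be convex, and let $b$ be bounded and independent of time. If {\rm(U)} holds and {\rm(C)} holds at time $T_0$, then \eqref{obsineq} holds for all $T>T_0$.
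\end{lemma}

\begin{proof}
Suppose that $V_{0,n}\rightharpoonup0$ and $b\cdot y_n-k_n\to0$ in $L^2(\Gamma\times(0,T_0))$, with $k_n\in L^2(\Gamma)$. Integrate against a test function of $t$ with integral one. By \eqref{cpt}, $k_n\to0$. So (C) gives $V_{0,n}\to0$.

For $T'\in[T_0,T]$, let $\cN_{T'}$ be the closed space of all $V_0\in\cH$ such that $b\cdot y$ is independent of time on $(0,T')$. For these data $b\cdot y\in L^2(\Gamma)$, since $y=\tilde y_t$. By the first paragraph, $\cN_{T'}$ contains no infinite orthonormal sequence. These finite-dimensional spaces decrease with $T'$, so $\cN_{T'}=\cN_{T''}$ for some $T'<T''$. This space is invariant under $e^{sA}$ for $0\le s\le T''-T'$, and hence under $A$.

If it is not zero, it contains an eigenvector $(z_0,y_0)$ of $A^2$, with eigenvalue $-\alpha^2\neq0$. Then
\[
y(t)=\cos(\alpha t)y_0-\alpha^{-1}\sin(\alpha t)\curl z_0,
\]
so $b\cdot y_0=b\cdot\curl z_0=0$ on $\Gamma$. Apply (U) to $(z_0,y_0)$ and to $A(z_0,y_0)$. This gives $A(z_0,y_0)=0$, which is impossible. Thus $\cN_T=\{0\}$.

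If \eqref{obsineq} failed, there would be unit vectors $V_{0,n}$ with $b\cdot(y_n-c_n)\to0$ in $L^2(\Sigma)$. Their weak limit points lie in $\cN_T$. So $V_{0,n}\rightharpoonup0$, and the first paragraph gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs} in case {\rm(ii)}]
By Theorem \ref{RGC} and Lemmas \ref{gen2} and \ref{fixed}, it suffices to show that (U) is generic. Fix an eigenvalue of $A^2$, and choose a basis of the magnetic parts of its eigenvectors. Their traces are continuous, and they are linearly independent by Lemma \ref{uniq}. The Gram determinant in $L^2(\Gamma)$ of their products with $b$ is a continuous polynomial function of $b$. By Lemma \ref{sep} it is not identically zero, so it is nonzero on an open dense set. There are countably many eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs} in case {\rm(i)}]
Choose $T_1\in(7d_G,T-d_G)$, and take $b$ as in Lemma \ref{gen2}(a). Then (C) holds at time $T_1$. Choose a nonnegative $\rho\in C_0^\infty(0,T_1)$ that is positive at $jd_G$ for $1\le j\le4$. The matrix $K(x)=\int\rho\,b\otimes b\dd t$ is invertible on the tangent plane. Define
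\[
\mathbf c(V_0)=K^{-1}\int\rho\,(b\cdot y)\,b\dd t .
\]
By \eqref{cpt}, this is a compact linear map from $\cH$ to $L^2(\Gamma)^3$.

Suppose that $V_{0,n}\rightharpoonup V_0$ and $b\cdot(y_n-c_n)\to0$ in $L^2(\Gamma\times(0,T_1))$, where we may take $c_n$ tangent. Integration against $\rho b$ gives $c_n\to\mathbf c(V_0)$. Hence $V_0$ belongs to
\[
\cN=\{V_0\in\cH:\ b\cdot(y-\mathbf c(V_0))=0\text{ on }\Gamma\times(0,T_1)\}.
\]
Moreover $b\cdot(y_n-y)\to0$ in $L^2(\Gamma\times(0,T_1))$, so $V_{0,n}\to V_0$ strongly by (C). In particular $\cN$ is finite-dimensional.

Let $0\neq V_0\in\cN$. By Lemma \ref{uniq}, the distribution $y-\mathbf c(V_0)$ is not zero on $O=\Gamma\times(T_1,T)$. It is the time derivative of a function that is continuous in time with values in $L^2(\Gamma)^3$. If its support in $O$ were finite, that function would be constant in time. So its support is infinite. By Lemma \ref{sep}, we can modify $b$ within $O$ so that $b\cdot(y-\mathbf c(V_0))\not\equiv0$ in $O$ for every nonzero $V_0\in\cN$.

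Suppose that \eqref{obsineq} failed for this $b$. Then a sequence of unit vectors would satisfy $b\cdot(y_n-c_n)\to0$ in $L^2(\Sigma)$. By the second paragraph, a subsequence would converge strongly to a unit vector $V_0\in\cN$ with $b\cdot(y-\mathbf c(V_0))=0$ on all of $\Sigma$. This contradicts the choice of $b$.
\end{proof}

\section{Controllability}

We first pass from Theorem \ref{obs}, whose case (iii) is proved in Section 6, to controllability. Removing the random part of a target by martingale representation is a known device; see \cite{Pe}, and \cite{LW} for a general version.

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{obsineq}, the map
\[
b\cdot(y-c)\longmapsto(e^{-TA}\mathbb EX_T-X_0,V_0),\qquad V_0\in D(A),\quad c\in L^2(\Gamma)^3,
\]
is a well-defined bounded linear functional on a subspace of $L^2(\Sigma)$. Represent it by $\psi\in L^2(\Sigma)$, and put $u=\psi b$. Taking $V_0=0$ gives $\int_0^Tu\dd t=0$. Taking $c=0$ gives
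\[
e^{TA}X_0+\int_0^Te^{(T-s)A}Bu\dd s=\mathbb EX_T .
\]
Write $X_T=\mathbb EX_T+\int_0^TZ\dd W$ with $Z\in L^2_{\mathbb F}(0,T;\cH)$, and put $(f,g)(s)=e^{(s-T)A}Z(s)$. Then \eqref{mild} gives $X(T)=X_T$.
\end{proof}

We now turn to the limits of Theorem \ref{main}.

\begin{theorem}\label{neg}
Let $G$ be a bounded convex domain. System \eqref{sys}--\eqref{prof} is not exactly controllable at time $T$ in any of the following cases.
\begin{itemize}
\item[1)] $m\le5$ or $l=0$, with arbitrary profiles and arbitrary $T>0$.
\item[2)] $G$ is strongly convex and of constant width, $l=1$, and $b$ is continuous and independent of time, with arbitrary $F$ and $T>0$.
\item[3)] $G$ is strongly convex, $l=1$, $b$ is continuous on $\overline\Sigma$, and $T<2d_G$, with arbitrary $F$.
\end{itemize}
In cases {\rm2)} and {\rm3)} some deterministic target cannot be reached from $X_0=0$.
\end{theorem}

For the last two cases we need solutions concentrated along a polarized ray.

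\begin{lemma}\label{beam}
Let $G$ be strongly convex and $b$ continuous on $\overline\Sigma$. Consider a polarized ray that lies in $G$ at times $0$ and $T$ and has finitely many reflections in between, none of them observed. Then there is no constant $C$ such that $\|V_0\|\le C\|b\cdot y\|_{L^2(\Sigma)}$ for all $V_0\in D(A)$.
\end{lemma}

\begin{proof}
Such an inequality would extend to complex data. We use Ralston's reflected Gaussian beams for the scalar wave equation \cite{Ra}. Near each chord, viewed in space-time and slightly prolonged outside $\overline G$, his construction provides a phase $\vartheta$ with the following properties.
\begin{itemize}
\item It solves the eikonal equation to infinite order on the chord, where $\vartheta=0$, $\vartheta_t=-1$ and $\nabla\vartheta=\theta$.
\item Its imaginary part is comparable to the squared distance to the chord.
\item Consecutive phases agree on $\Sigma$ to infinite order at the reflection point.
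\end{itemize}
The transport equations can be solved to infinite order on the chord, with the Taylor series of the amplitudes prescribed arbitrarily on a transversal hypersurface. On the chord, the leading amplitude solves a scalar homogeneous linear differential equation.

Apply this to each Cartesian component of a vector potential
\[
\cA_k\sim k^{-1/4}\sum_{\rm chords}e^{ik\vartheta}(a_0+k^{-1}a_1+\cdots),\qquad k\to\infty,
\]
starting with $a_0=p\times\theta$ on the ray. We impose $\cA_k\times\nu=0$ and $\dv\cA_k=0$ on $\Sigma$. Given the first condition, the second reads $(\partial_\nu+\kappa)(\nu\cdot\cA_k)=0$. At a reflection these conditions require that $(a_j^{\rm out}+a_j^{\rm in})\times\nu=0$, and they prescribe
\[
\partial_\nu\vartheta^{\rm out}\,\nu\cdot a_j^{\rm out}+\partial_\nu\vartheta^{\rm in}\,\nu\cdot a_j^{\rm in}
\]
in terms of the amplitudes of order $j-1$. Since $\partial_\nu\vartheta^{\rm out}=-\partial_\nu\vartheta^{\rm in}\neq0$ at the reflection point, this determines the outgoing Taylor series recursively. For $j=0$ it gives $a_0^{\rm out}=-\sigma a_0^{\rm in}$ at that point. Since $\sigma\theta\times(-\sigma a_0)=\sigma(\theta\times a_0)$, the vector $\theta\times a_0$ is a nonzero multiple of $p$ along the entire ray. After a correction that is $O(k^{-\infty})$ in $C^\infty$, the boundary conditions hold exactly and $\Box\cA_k=O(k^{-\infty})$ in $C^\infty(\overline Q)$.

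Put $U_k=(-\Pi_1\partial_t\cA_k,\curl\cA_k)$. Since $J_1^\perp=\nabla H_0^1(G)$, we have $U_k(t)\in D(A)$ and $\Pi_1\nabla\dv\cA_k=0$. Therefore
\[
\partial_tU_k-AU_k=(-\Pi_1\Box\cA_k,0)=O(k^{-\infty})\quad\text{in }C^1([0,T];\cH).
\]
So $U_k-e^{tA}U_k(0)\to0$ in $C([0,T];D(A))$, and the difference of the traces tends to zero in $L^2(\Sigma)$.

The leading term of $\curl\cA_k$ is $ik^{3/4}\sum e^{ik\vartheta}\nabla\vartheta\times a_0$. Hence $\|U_k(0)\|$ is bounded below. On the three-dimensional manifold $\Sigma$, the density $k^{3/2}|e^{ik\vartheta}|^2$ has bounded mass and concentrates at the reflection points, by transversality. At those points the continuous function $b\cdot\nabla\vartheta\times a_0$ vanishes, because $b\cdot p=0$. Thus $b\cdot\curl\cA_k\to0$ in $L^2(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
We take $X_0=0$ throughout.

\medskip
\noindent{\bf Case 1).} If $l=0$, then $\mathbb EX(T)=0$ for all controls. Now suppose that the system is exactly controllable; we show that $m\geq6$. The map from the controls to $X(T)$ is bounded with values in $L^2(\Omega;D(A)')$. By the closed graph theorem, every target is reached by controls of norm at most $C(\mathbb E\|X_T\|^2)^{1/2}$.

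Fix a ball $O\Subset G$ and $0<\delta<\min\{T,\operatorname{dist}(O,\Gamma)\}$. Let $Z\in C_0^\infty(O\times(T-\delta,T))^6$ be a deterministic pair of divergence-free fields, and take
\[
X_T=\int_0^Te^{(T-s)A}Z(s)\dd W(s).
\]
Pair \eqref{mild} at time $T$ with $X_T$. Since $u$ is adapted,
\[
\int_Q|Z|^2=\mathbb E\int_Q\varphi\cdot F^{\top}Z
+\mathbb E\int_0^T\Big\langle Bu(t),\int_0^te^{(t-s)A}Z(s)\dd W(s)\Big\rangle\dd t .
\]
By finite speed of propagation, the stochastic integral vanishes near $\Gamma$, so the last term is zero. It follows that
\begin{equation}\label{rank}
\int_Q|Z|^2\le C^2\int_Q|F^{\top}Z|^2 .
\end{equation}

Given $v=(v_1,v_2)\in\R^3\times\R^3$, choose a unit vector $\xi$ orthogonal to $v_1$ and $v_2$. For $\chi\in C_0^\infty(O\times(T-\delta,T))$, take $Z=(Z_1,Z_2)$ with
\[
Z_j=k^{-1}\curl\big(\chi\sin(k\xi\cdot x)\,v_j\times\xi\big)=\chi\cos(k\xi\cdot x)\,v_j+O(k^{-1}).
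\]
Let $k\to\infty$ in \eqref{rank}. The Riemann--Lebesgue lemma gives $\int\chi^2|v|^2\le C^2\int\chi^2|F^{\top}v|^2$. Thus, almost everywhere in $O\times(T-\delta,T)$, we have $|v|\le C|F^{\top}v|$ for all rational $v$, and hence for all $v$. So $F$ has rank six there, and $m\ge6$.

\medskip
For the remaining cases, suppose that every deterministic target can be reached. Taking expectations in \eqref{mild} shows that it is reached by a deterministic boundary control alone. By the closed graph theorem, $e^{TA}V_0$ is reached with $\|\psi\|_{L^2(\Sigma)}\le C\|V_0\|$. For $V_0\in D(A)$ this gives
\[
\|V_0\|^2=\int_\Sigma\psi\,b\cdot y\le C\|V_0\|\,\|b\cdot y\|_{L^2(\Sigma)}.
\]
It therefore suffices to exhibit a ray as in Lemma \ref{beam}.

\medskip
\noindent{\bf Case 2).} Since $\Gamma$ is a topological sphere, the continuous tangent field $b$ vanishes at some point $x_0$. In a body of constant width, the chord normal to $\Gamma$ at $x_0$ is also normal at its other end $x_1$. Choose a unit vector $p$ orthogonal to this chord and to $b(x_1)$. Then $\sigma p=p$ at both ends. The ray that bounces along the chord with polarization $p$ is never observed. Translate it in time so that no reflection occurs at $0$ or $T$.

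\medskip
\noindent{\bf Case 3).} A chord of length $d_G$ is normal to $\Gamma$ at both ends. Take the ray along it that reflects at an end $x_0$ at time $T/2$. It has no other reflection in $[0,T]$. Choose $p$ orthogonal to the chord and to $b(x_0,T/2)$.
\end{proof}

\begin{remark}
We do not claim that the constants $8$, $22$ and $7$ in Theorem \ref{main} are optimal. We also leave open whether constant width is the only obstruction to a continuous time-independent profile in a strongly convex domain, and whether a discontinuous time-independent profile can control the ball.
\end{remark}

\section{An explicit example: the rectangular box}

Let $G$ and $b$ be as in Theorem \ref{main}(iii), and put $L=\max_jL_j$. Here identity \eqref{rel} alone gives an estimate with explicit constants.

\begin{theorem}\label{boxthm}
For all $T>0$ and $V_0\in D(A)$,
\[
(T-7L)\|V_0\|^2\le2L\int_\Sigma|b\cdot y|^2\dd\Gamma\dd t .
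\]
\end{theorem}

\begin{proof}
By density, we may assume that $V_0$ is a finite sum of eigenvectors of $A^2$. In a box, the $i$th component of a magnetic eigenmode is
\[
h_i\sin(k_ix_i)\prod_{j\neq i}\cos(k_jx_j),\qquad k_j\in(\pi/L_j)\mathbb N_0,\quad h\cdot k=0 .
\]
Put $w=\tilde y$ and $\mathcal E=\|V_0\|^2$. Then $w_t=y$ and $\curl w=z$. The component $w_i$ solves the wave equation, with the Dirichlet condition on the faces normal to $e_i$ and the Neumann condition on the others. In particular,
\[
\|\nabla w\|=\|z\|,\qquad\|w_i\|\le(L/\pi)\|\partial_iw_i\|.
\]

For $i\neq j$, exactly one face $\Gamma_{ij}$ normal to $e_j$ carries the profile $b=e_i$. Let $\{x_j=a\}$ be the opposite face. Apply \eqref{rel} to $w_i$ with $q=(x_j-a)e_j$, and call the multiplier $\cM_{ij}$. We have $q\cdot\nu=L_j$ on $\Gamma_{ij}$ and $q\cdot\nu=0$ elsewhere. Also $\cM_{ij}w_i\,\partial_\nu w_i=0$ on every face. Hence
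\[
\int_Q|\partial_jw_i|^2\le\frac L2\int_0^T\!\!\int_{\Gamma_{ij}}|b\cdot y|^2-\Big[\int_Gy_i\,\cM_{ij}w_i\Big]_0^T .
\]
Moreover,
\[
\sum_{j\ne i}\|\cM_{ij}w_i\|\le L\sum_{j\neq i}\|\partial_jw_i\|+\|w_i\|
\le L\sqrt{2+\pi^{-2}}\,\|\nabla w_i\|\le\tfrac32L\|\nabla w_i\| .
\]
After summation over $i\neq j$, each time endpoint contributes at most $\frac32L\|y\|\|z\|\le\frac34L\mathcal E$. Since $|z|^2\le2\sum_{i\neq j}|\partial_jw_i|^2$, we get
\[
\int_Q|z|^2\le L\int_\Sigma|b\cdot y|^2+3L\mathcal E .
\]
Finally, $\frac{\mathrm d}{\mathrm dt}\int_Gw\cdot y=\mathcal E-2\|z\|^2$ and $|\int_Gw\cdot y|\le L\mathcal E/(2\pi)$. Therefore
\[
T\mathcal E\le2\int_Q|z|^2+\frac L\pi\mathcal E\le2L\int_\Sigma|b\cdot y|^2+7L\mathcal E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs} in case {\rm(iii)}]
Fix $T_0\in(7L,T)$. By mollification in time, Theorem \ref{boxthm} holds on compact subintervals of $(0,T_0)$ for every $V_0\in\cH$ such that $b\cdot y\in L^2_{\rm loc}(\Gamma\times(0,T_0))$. This gives (C) at time $T_0$. Applied to the data $(0,y_0)$, the same theorem gives (U). Lemma \ref{fixed} now yields \eqref{obsineq}.
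\end{proof}

\end{document}
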